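\documentclass[11pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\tail{\overline{\Phi}}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}

\begin{document}

\title[Pairwise ranking under noise]{Pairwise ranking under noise: independent rank orders and a cascade of phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
HodgeRank, Principal Eigenvector and Tropical Eigenvector belong to one family of ranking methods, indexed by a Hadamard exponent $k\in[0,\infty]$. We determine how this family behaves when $n\to\infty$ items are compared under Gaussian noise. The error of a typical score is Gaussian, stable or log-stable according to the value of $\beta=\lim k/\sqrt{2\log n}$, and it is Gumbel for Tropical Eigenvector. When the signal is weak and $k\to\infty$ with $\beta<1$, the three methods rank any fixed set of items asymptotically independently, so all ranking triples are equally likely. We also find the largest error for every $\beta$. It undergoes infinitely many phase transitions, at explicit points accumulating at $\beta=1$.
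\end{abstract}
\maketitle

\section{Introduction}
Suppose that $n$ items are compared in pairs, and that the results form a skew-symmetric matrix $A$. Three standard methods turn $A$ into a score vector, defined up to an additive constant. HodgeRank \cite{crawford,jiang} takes the row means $V_0(A)$. Principal Eigenvector \cite{saaty} forms the multiplicative comparison matrix $[e^{kA_{ij}}]$ for some $0<k<\infty$, computes its Perron vector $v$, and returns $V_k(A)=k^{-1}\log v$. Tropical Eigenvector \cite{elsner} takes the max-plus eigenvector $V_\infty(A)$. The first and last are the limits of $V_k$ as $k\to0$ and $k\to\infty$ \cite{tran2,akian}, and $(V_k)$ is called the \emph{Perron family}.

Tran \cite{tran} proved that for $n\ge4$ any two of these methods can produce any two rankings. The matrices used there are specially constructed. She asked how probable disagreement is under a noise model, and how the methods compare statistically as $n$ grows \cite[Problems 1 and 3]{tran}. We study these questions in the classical model of \cite{crawford}.

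\vskip8pt\noindent
\textbf{Problem.} Let $A_{ij}=s_i-s_j+\eps_{ij}$, where $s\in\R^n$ is the true score vector and $\eps$ is skew-symmetric with independent $N(0,1)$ entries above the diagonal. As $n\to\infty$, how far is $V_k(A)$ from $s$, and how are the rankings given by different $k$ related?
\vskip8pt

Unit variance is no restriction, since $V_k(cA)=cV_{ck}(A)$ for $c>0$. Thus $k$ can be read as the choice of exponent base or as the noise level, and we let it depend on $n$. Throughout,
\[
\theta=\sqrt{2\log n},\qquad k/\theta\to\beta\in[0,\infty].
\]
Our first result concerns rank orders.

\begin{thm}\label{thm:rank}
Suppose $\max s-\min s=o(n^{-1/2})$, $k\to k_0\in(0,\infty]$ and $\beta<1$. Fix $m\ge2$, and consider the rankings of items $1,\dots,m$ given by $V_0$, $V_k$ and $V_\infty$.
\begin{enumerate}
\item If $k_0=\infty$, each of the $(m!)^3$ ranking triples has probability tending to $(m!)^{-3}$.
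\item If $k_0<\infty$, the tropical ranking is asymptotically uniform and independent of the other two. The fraction of all $\binom n2$ pairs on which $V_0$ and $V_k$ disagree converges in probability to
\[
\frac1\pi\arccos\frac{k_0}{\sqrt{e^{k_0^2}-1}}.
\]
\end{enumerate}
\end{thm}

This follows from a limit theorem for the error $x=x(k)=V_k(A)-s$, which does not depend on $s$. Let $\Phi$ be the standard normal distribution function, let $\tail=1-\Phi$, and define $b$ by $\tail(b)=1/n$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Define a scale $\sigma_k$ and a random variable $L_\beta$ as follows.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
 & \sigma_k & L_\beta\\ \hline
0\le\beta\le\frac12 & \Big(\dfrac{e^{k^2}-1}{k^2n}\,\Phi(b-2k)\Big)^{1/2} & N(0,1)\\
\frac12<\beta<1 & \dfrac{e^{kb-k^2/2}}{kn}=n^{-(1-\beta)^2+o(1)} & \displaystyle\lim_{T\to\infty}\Big(\sum_{\Gamma_j\le T}\Gamma_j^{-\beta}-\frac{T^{1-\beta}}{1-\beta}\Big)\\
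1<\beta<\infty & 1/\theta & \beta^{-1}\log\sum_j\Gamma_j^{-\beta}\\
\beta=\infty & 1/\theta & -\log\Gamma_1
\end{array}
\]
Here $(e^{k^2}-1)/k^2$ is read as $1$ at $k=0$. The four laws are Gaussian, stable of index $1/\beta$, log-stable and Gumbel.

\begin{thm}\label{thm:bulk}
With suitable random additive constants in the error vectors, the following empirical distributions converge weakly in probability.
\begin{enumerate}
\item If $\beta\ne1$, the empirical distribution of $x_i(k)/\sigma_k$, $1\le i\le n$, converges to the law of $L_\beta$.
\item Suppose $\beta<1$, $k\to k_0\in(0,\infty]$ and $k'/\theta\to\beta'\in(1,\infty]$. The empirical distribution of
\[
\big(x_i(0)/\sigma_0,\ x_i(k)/\sigma_k,\ x_i(k')/\sigma_{k'}\big)
\]
converges to a law whose third coordinate is independent of the first two. The first two are independent if $k_0=\infty$. Otherwise they are jointly Gaussian with correlation $k_0/(e^{k_0^2}-1)^{1/2}$.
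\end{enumerate}
\end{thm}

Recovering the entire ranking depends on the largest error in a score difference,
\[
R_k=\max_ix_i(k)-\min_ix_i(k).
\]
Indeed, $V_k$ correctly ranks every score vector whose gaps all exceed $R_k$, and no smaller number has this property. Put
\[
\beta_*=\frac{\sqrt2-1}2,\qquad
\beta_\ell=\frac{\sqrt{\ell}+\sqrt{\ell+1}}{\sqrt{\ell+1}+\sqrt{\ell+2}}\quad(\ell\ge0).
\]
Thus $\beta_*\approx0.207$, and $\beta_0,\beta_1,\beta_2,\ldots\approx0.414,\,0.767,\,0.843,\ldots$ increase to $1$.

\begin{thm}\label{thm:max}
The following limits hold in probability.
\begin{enumerate}
\item If $\beta<\beta_*$, then $R_k/(\theta\sigma_k)\to2$.
\item If $\beta_*\le\beta<\beta_0$, then $\log R_k/\log n\to2\sqrt2\beta-1-\beta^2$.
\item If $\beta_{\ell-1}\le\beta\le\beta_\ell$ with $\ell\ge1$, then
\[
\frac{R_k}{\theta}\to\sqrt{\ell(\ell+1)}-\ell\,\frac{1+\beta^2}{2\beta}.
\]
\item If $\beta\ge1$, then $R_k/\theta\to1/2$.
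\end{enumerate}
\end{thm}

In the $\ell$-th phase of part (3), a chain of $\ell$ unusually large comparison errors accounts for the largest error. At the two ends of the family,
\[
R_0\sim\sqrt{8(\log n)/n},\qquad R_\infty\sim\sqrt{(\log n)/2}.
\]
For comparison, $\max|\eps_{ij}|\sim2\sqrt{\log n}$. So in the largest error, Tropical Eigenvector improves on the raw data only by the factor $2\sqrt2$.

Earlier comparisons of these methods concern examples and existence results \cite{tran,furtado}, small noise at fixed $n$ \cite{genest}, or simulation \cite{csato}; see the survey \cite{bozoki}. The closest estimate is \cite[Proposition 3]{tran2}, which approximates the Perron vector by row sums when the centered matrix has small operator norm. That hypothesis fails for $\beta>\beta_0$.

Several ingredients have precedents in statistical mechanics. A row sum of $[e^{k\eps_{ij}}]$ is the partition function of Derrida's random energy model \cite{derrida}. Its limit laws, with thresholds $1/2$ and $1$, are known \cite{bkl,bbm}. Gumbel and log-stable profiles appear for products of independent random matrices \cite{bd,cqr,cmr}, where fresh randomness at every step makes the coordinates conditionally independent. An eigenvector depends on the matrix that acts on it, and controlling this dependence is our main task. For $\beta<1$ we expand a determinant over cycles, an idea used for spectral radii in \cite{bcg}. For $\beta>1$ we show that the eigenvector is determined, for most items, by a sparse part of itself which takes only $e^{o(n)}$ approximate values.

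Section \ref{sec:family} collects properties of the methods and of the noise. Section \ref{sec:structure} describes the eigenvector on each side of $\beta=1$. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:discuss} gives consequences and open problems.

\section{The Perron family}\label{sec:family}
\noindent\textbf{Notations.} We write w.h.p.\ for `with probability tending to one', and `for most $i$' to mean for all but $o_\P(n)$ indices. A bound containing $n^{o(1)}$ holds w.h.p.\ if it does so with $n^\eta$ for each fixed $\eta>0$. Positive constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A \emph{path} is directed and has distinct vertices; its length is its number of edges. Put $\smax_k(a_j)_j=k^{-1}\log\sum_je^{ka_j}$ and $\smax_\infty=\max$. This quantity is nonincreasing in $k$.

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use three classical facts about independent centered real variables $Z_j$ \cite{petrov}.
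\begin{itemize}
\item (von Bahr--Esseen) For $1<p\le2$ and $a\in\R$, $\E|a+\sum Z_j|^p\le|a|^p+2\sum\E|Z_j|^p$.
\item (Rosenthal) For $p>2$, $\E|\sum Z_j|^p\le C_p\big((\sum\E Z_j^2)^{p/2}+\sum\E|Z_j|^p\big)$.
\item (Kolmogorov) If $\sum\E Z_j^2=B^2$, $t\to\infty$ and $|Z_j|\le o(B/t)$ uniformly, then $\P(\sum Z_j>tB)=e^{-(1+o(1))t^2/2}$.
\end{itemize}

The hazard rate $\chi=\Phi'/\tail$ is increasing, and $t\le\chi(t)\le t+1$ for $t\ge0$. Hence $b\sim\theta$ and $\tail(\tau\theta+o(\theta))=n^{-\tau^2+o(1)}$ for $\tau\ge0$. Put
\[
\xi_{ij}=\theta(\eps_{ij}-b),\qquad Q(u)=\P(\xi_{12}>u),
\]
so that $Q(0)=1/n$. Since $-(\log Q)'(u)=\chi(b+u/\theta)/\theta$, we have, uniformly in $u$ and $0\le\alpha<1$,
\begin{equation}\label{eq:haz}
-(\log Q)'(u)\le1+o(1)\ \ (u\le2\theta),\qquad -(\log Q)'(u)\ge1-\alpha-o(1)\ \ (u\ge-\alpha\theta^2).
\end{equation}
Fix $q_0>1$. Summing the first bound over unit intervals gives, for large $n$,
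\begin{equation}\label{eq:small}
\E\big[e^{q_0(\xi_{12}+y)};\ \xi_{12}+y\le-w\big]\le Ce^{-cw}Q(-y)\qquad(y\ge-\theta,\ w\ge0).
\end{equation}

\subsection{The eigenvalue equation}
Let $0<k\le\infty$. Since $V_k(A)=s+V_k(\eps)$ \cite[Lemma 2.2]{tran}, the error $x$ solves
\begin{equation}\label{eq:eig}
x_i+\lambda_k=\smax_k(\eps_{ij}+x_j)_j\qquad(1\le i\le n)
\end{equation}
for a number $\lambda_k$. The solution is unique up to a constant. For $k=\infty$ this holds almost surely, because the cycle of maximal mean is then unique \cite{elsner}. From \eqref{eq:eig},
\begin{equation}\label{eq:edge}
x_i-x_j\ge\eps_{ij}-\lambda_k\qquad\text{for all }i,j.
\end{equation}

\begin{lem}\label{lem:lambda}
The number $\lambda_k$ is nonincreasing in $k$, and $\theta(\lambda_\infty-b)\to\infty$ in probability.
\end{lem}
\begin{proof}
Let $k<k'$. Normalize so that $x(k')\le x(k)$ with equality at some $i$. Comparing the $i$-th equations in \eqref{eq:eig} gives $\lambda_{k'}\le\lambda_k$.

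By \eqref{eq:edge}, $\lambda_\infty$ is at least the mean of $\eps$ around any directed triangle. Fix $K$ and put $t=b+K/\theta$. The expected number of triangles with mean above $t$ has order $n^3\tail(\sqrt3t)\asymp\theta^2(n\tail(t))^3\to\infty$. A triangle and its reverse cannot both qualify. Two triangles with exactly two common vertices have total weight of variance at most $8$, so both qualify with probability at most $e^{-36t^2/16}=n^{-9/2+o(1)}$. There are $O(n^4)$ such pairs, and all other pairs are independent. By Chebyshev's inequality, some triangle qualifies w.h.p.
\end{proof}

\subsection{Row sums}
For $\beta<1$ and $k>0$, put
\[
\mu=e^{k^2/2},\qquad W_{ij}=\frac{e^{k\eps_{ij}}/\mu-1}{n}\ \ (i\ne j),\qquad W_{ii}=0,\qquad r_i=\sum_jW_{ij},\qquad\delta=k\sigma_k.
\]
The $W_{ij}$ are centered. With $\bar k=\min(k,1)$, we have $\delta=\bar k\,n^{\beta^2-1/2+o(1)}$ when $\beta\le1/2$. Let $h_i=n^{-1}\sum_j\eps_{ij}$ be the error of HodgeRank. The marginal limits in the next lemma are those of \cite{bkl}; we need them jointly and for general sequences $k$.

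\begin{lem}\label{lem:row}
Suppose $\beta<1$ and $k\to k_0\in[0,\infty]$. Then $(\sqrt n\,h_1,r_1/\delta)$ converges in law, with marginals $N(0,1)$ and $L_\beta$. The limit is Gaussian with correlation $k_0/(e^{k_0^2}-1)^{1/2}$ if $k_0<\infty$, read as $1$ at $k_0=0$. It has independent coordinates if $k_0=\infty$. The empirical distribution of $(\sqrt n\,h_i,r_i/\delta)$ has the same limit.
\end{lem}
\begin{proof}
For bounded $k$, apply Lyapunov's central limit theorem, using $\E[\eps_{12}e^{k\eps_{12}}/\mu]=k$ and $\operatorname{Var}(e^{k\eps_{12}}/\mu)=e^{k^2}-1$. Now let $k\to\infty$, so that $n\delta^2\to\infty$. Then $r_1/\delta$ is a sum of $n-1$ independent copies of $Y-\E Y$, where
\[
Y=De^{k\xi_{12}/\theta},\qquad D=\frac{e^{kb}}{n\mu\delta},\qquad\E Y=\frac1{n\delta}.
\]

If $\beta\le1/2$, then $D^2\sim\chi(2k-b)/\chi(b)\to0$. On $\{\xi_{12}\le0\}$ we have $Y\le D$. Also $n\E[Y^2;\xi_{12}\le0]\to1$, $n(\E Y)^2\to0$, and $n\E[Y;\xi_{12}>0]\le CD$ by \eqref{eq:haz}. Lindeberg's theorem gives the Gaussian limit.

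If $\beta>1/2$, then $D=1$ and $n\P(Y>y)\to y^{-1/\beta}$. So the copies of $Y$ converge to the point process $\{\Gamma_j^{-\beta}\}$. Fix $1<p<1/\beta<p'<2$. By \eqref{eq:haz}, $n\P(Y>y)$ is at most $y^{-p}$ for $y\ge1$ and at most $y^{-p'}$ for $y\le1$. The first bound gives convergence of the mean of the large terms. The second makes the variance of the small terms negligible. The limit is therefore $L_\beta$.

For independence, put $U=\eps_{12}/\sqrt n$ and $U'=Y-\E Y$. The joint characteristic function factorizes in the limit if $\E(e^{itU}-1)(e^{it'U'}-1)=o(1/n)$. So it suffices to show that $\E[|U|\min(1,|U'|)]=o(1/n)$. On $\{\eps_{12}\le k/2\}$ we have $|U'|\le1/(n\delta)$, which gives a contribution $O(n^{-3/2}/\delta)=o(1/n)$. On the complement use Cauchy--Schwarz: $\E[U^2;\eps_{12}>k/2]=o(1/n)$, and $\E\min(1,U'^2)=O(1/n)$ by the estimates above.

Finally, two rows share one entry, whose contribution tends to zero in probability. Hence empirical averages of bounded continuous functions have variance tending to zero.
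\end{proof}

\subsection{The graph of large errors}
Let $\G_t$ be the directed graph with an edge $i\to j$ whenever $\eps_{ij}>t$, and put $d=n\tail(t)$.

\begin{lem}\label{lem:graph}
Fix $\ell\ge1$ and suppose $t/\theta\to\tau>0$. The following hold w.h.p.
\begin{enumerate}
\item If $\tau^2<1+1/\ell$, then $\G_t$ contains a path of length $\ell$.
\item If $\tau^2<1-1/\ell$, every ordered pair of distinct vertices is joined by a path of length $\ell$.
\item If $\tau<1$, all in- and out-degrees are $(1+o(1))d$. For every vertex set $H$, at least $\frac15\min(n,d|H|/\log^2n)$ vertices have an edge into $H$. If $|H|\le n/10$, at most $25|H|(\log^2n)/d$ vertices have $d/3$ or more edges into $H$.
\end{enumerate}
\end{lem}
\begin{proof}
Note that $d=n^{1-\tau^2+o(1)}$. Split the vertices into boundedly many layers of nearly equal size, and explore them in order. If $m$ vertices of one layer are reached, the number reached in the next is binomial with mean at least $c\min(n,md)$.

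For (1), use $\ell+1$ layers and start from the whole first layer. All the means are at least a positive power of $n$, so Chernoff's bound applies. For (2), fix $i\ne j$, start from $i$, and split the other $n-2$ vertices into $\ell-1$ layers. Except with probability $e^{-n^c}$, we reach $c\min(n,d^{\ell-1})$ vertices of the last layer. The chance that none has an edge to $j$ is at most $\exp(-c\min(d,d^\ell/n))\le e^{-n^c}$. Take a union bound over $i,j$.

For (3), the degree bounds follow from Chernoff's bound. Let $B$ be the adjacency matrix. Then $B-\E B$ is a sum of independent centered matrices of norm at most $1$, one for each pair $\{i,j\}$, with both variance parameters at most $d$. The matrix Bernstein inequality \cite{tropp} bounds its operator norm by $C\sqrt{d\log n}$ w.h.p. Hence, in Euclidean norm,
\[
\big|B\one_H-(d|H|/n)\one\big|\le\sqrt{d|H|}\,\log n\qquad\text{for all }H.
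\]
This gives the last claim directly. The entries of $B\one_H$ sum to $(1+o(1))d|H|$, so Cauchy--Schwarz gives the lower bound on its support.
\end{proof}

\section{Structure of the eigenvector}\label{sec:structure}
\subsection{Below the threshold}\label{sec:below}
Assume $k>0$ and $\beta<1$. The matrix $P=W+\one\one^T/n$ differs from $[e^{k\eps_{ij}}]/(n\mu)$ by a multiple of the identity, so the two have the same Perron vector $v$. Normalize $v$ to have mean $1$, and let $\rho$ be the Perron root of $P$. Then $(\rho I-W)v=\one$.

For $U\subseteq[n]$, let $W_U$ be the principal submatrix on $U$ and put $F_U(z)=\det(I-zW_U)$, with $F_\emptyset=1$. For a path $\gamma$, let $W(\gamma)$ be the product of $W$ along its edges. The permutation expansion of a cofactor gives
\[
G_i(z):=(\adj(I-zW)\one)_i=\sum_{\ell\ge0}z^\ell T_{i,\ell}(z),\qquad T_{i,\ell}=\sum_\gamma W(\gamma)F_{[n]\setminus\gamma},
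\]
where $\gamma$ ranges over paths of length $\ell$ starting at $i$. Therefore
\begin{equation}\label{eq:adj}
F_{[n]}(z)\,v_i=zG_i(z)\qquad\text{at }z=1/\rho.
\end{equation}

Put $\kappa_p=n^{1/p}\|W_{12}\|_p$ for $1<p\le2$, and $\kappa_p=\max(\kappa_2,n^{1/p}\|W_{12}\|_p)$ for $p>2$. Log-normal moments give
\begin{equation}\label{eq:a}
n^{1/p}\|W_{12}\|_p\le\bar k\,n^{a(p)+o(1)},\qquad a(p)=\frac1p-1+(p-1)\beta^2.
\end{equation}
Let $p_*=\min(2,1/\beta)$ and $\kappa=\kappa_{p_*}$. Then $\kappa\le n^{-c}$ and $\kappa\le\delta n^{o(1)}$. If $\beta<1/2$, then $\kappa\sim\delta$.

Since $\rho$ is random, we need bounds uniform in $z$. We obtain them from Cauchy's formula: for a random polynomial $f$ and $t\in\{2,3\}$,
\begin{equation}\label{eq:cauchy}
\Big\|\sup_{|z|\le t}|f(z)|\Big\|_p\le C\sup_{|z|=t+1}\|f(z)\|_p.
\end{equation}
Moment inequalities with complex coefficients are applied to real and imaginary parts separately.

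\begin{lem}\label{lem:paths}
Let $p>1$. For each $U\subseteq[n]$, let $f_U$ be a function of $(\eps_{ij})_{i,j\in U}$ with $\|f_U\|_p\le K$. Then, summing over paths of length $\ell$ starting at a given vertex,
\[
\Big\|\sum_\gamma W(\gamma)f_{[n]\setminus\gamma}\Big\|_p\le K(C_p\kappa_p)^\ell.
\]
\end{lem}
\begin{proof}
We use induction on $\ell$, with any vertex set in place of $[n]$. If the paths start at $i$, the sum is $\sum_jW_{ij}Z_j$, where $Z_j$ is the corresponding sum over paths of length $\ell-1$ from $j$ after $i$ is deleted. The $W_{ij}$ are independent of each other and of all the $Z_j$. Condition on the $Z_j$. For $p\le2$ apply von Bahr--Esseen, and for $p>2$ apply Rosenthal and then Minkowski. The result is at most $C_p\kappa_p\max_j\|Z_j\|_p$.
\end{proof}

Let $M_r(z)$ be the sum, over all matchings of the complete graph on $r$ vertices, of $\big((1-\mu^{-2})z^2/n^2\big)^{\#\text{edges}}$. For $r\le n$ we have $|M_r(z)|\le e^{|z|^2/2}$. For $z\in[0,2]$ we have $M_r\ge1$ and
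\[
M_r-M_{r-1}=(r-1)(1-\mu^{-2})z^2n^{-2}M_{r-2}=O(1/n).
\]

\begin{lem}\label{lem:minor}
Put $\omega=n^{1/p_*-1}\kappa+\kappa^3$.
\begin{enumerate}
\item For all $U$ and $|z|\le4$, $\|F_U(z)-M_{|U|}(z)\|_{p_*}\le C\omega$.
\item For fixed $N$, $\max_{|S|\le N}\sup_{|z|\le3}|F_{[n]\setminus S}(z)|=O_\P(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $p=p_*$. Expand the determinant over collections $\C$ of vertex-disjoint directed cycles. Only $2$-cycles contain dependent factors, and reciprocity gives
\[
W_{ij}W_{ji}=-(1-\mu^{-2})/n^2+\widetilde W_{ij},\qquad\widetilde W_{ij}=-(W_{ij}+W_{ji})/n.
\]
Collecting the constant terms, we obtain
\begin{equation}\label{eq:cycles}
F_U(z)=\sum_{\C\text{ in }U}\pm z^{|\C|}\,\widetilde W(\C)\,M_{|U|-|\C|}(z).
\end{equation}
Here $|\C|$ counts vertices, and $\widetilde W(\C)$ is the product of the edge weights, with $\widetilde W_{ij}$ used for each $2$-cycle.

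Each pair $\{i,j\}$ contributes at most one factor to $\widetilde W(\C)$, namely one of the centered variables $W_{ij},W_{ji},\widetilde W_{ij}$. Apply von Bahr--Esseen to one pair at a time, together with $|t_1+t_2+t_3|^p\le3\sum|t_j|^p$. For any constants $c_\C$ this gives
\[
\E\Big|\sum_\C c_\C\widetilde W(\C)\Big|^p\le C\sum_\C|c_\C|^p\,6^{|\C|}\,\E|\widetilde W(\C)|^p.
\]
The sum of $\E|\widetilde W|^p$ over single cycles of length $m\ge3$ is at most $\kappa^{pm}$. Over $2$-cycles it is at most $Cn^{1-p}\kappa^p$. Hence, for each fixed $K$,
\begin{equation}\label{eq:cyclesum}
\sum_{\C\ne\emptyset}K^{|\C|}\,\E|\widetilde W(\C)|^p\le\exp\big(C_K(n^{1-p}\kappa^p+\kappa^{3p})\big)-1=O(\omega^p).
\end{equation}
This proves (1).

For (2), fix $m\le N$. For any $T\subseteq[n]$, let $D_T$ be the sum of $\pm z^{|\C|}\widetilde W(\C)M_{n-m-|\C|}(z)$ over the collections that cover $T$, where $M_r=0$ for $r<0$. By inclusion--exclusion, $F_{[n]\setminus S}=\sum_{T\subseteq S}(-1)^{|T|}D_T$ whenever $|S|=m$. Each $\C$ covers $2^{|\C|}$ sets $T$. So \eqref{eq:cauchy} and \eqref{eq:cyclesum} give $\sum_T\E\sup_{|z|\le3}|D_T|^p=O(1)$, and the claim follows.
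\end{proof}

Define $E_i$ by
\begin{equation}\label{eq:E}
G_i(z)=M_{n-1}(z)+zM_{n-2}(z)\,r_i+E_i(z),\qquad E_i^*=\sup_{|z|\le2}|E_i(z)|.
\end{equation}
The two lemmas and \eqref{eq:cauchy} give $\|E_i^*\|_{p_*}\le C(\omega+\kappa^2)=o(\delta)$.

\begin{prop}\label{prop:below}
If $\beta<1$, then $\rho\to1$ in probability, and w.h.p.
\[
c_1v_i=1+c_2r_i+e_i,\qquad|e_i|\le E_i^*\qquad\text{for all }i,
\]
where $c_1,c_2$ do not depend on $i$ and tend to $1$ in probability. If $0<\beta<1$, then $\lambda_k/\theta\to(1+\beta^2)/(2\beta)$ in probability.
\end{prop}
\begin{proof}
In a given row, the variables $P_{ij}\one\{\eps_{ij}\le\theta\}$ are independent and bounded by $n^{-(1-\beta)^2+o(1)}$. Their means sum to $\Phi(\theta-k)+o(1)\to1$. By Chernoff's bound, w.h.p.\ every row sum of $P$ exceeds $1/2$. So $z=1/\rho\le2$.

Average \eqref{eq:adj} over $i$. Lemma \ref{lem:minor}, \eqref{eq:E} and $\E|r_i|\le C\kappa$ give $M_n(z)=zM_{n-1}(z)+o_\P(1)$. Thus $z\to1$. Now take $c_1=F_{[n]}/(zM_{n-1})$, $c_2=zM_{n-2}/M_{n-1}$ and $e_i=E_i/M_{n-1}$, all evaluated at $z$. The last claim follows from $e^{k\lambda_k}=n\mu(\rho+O(1/n))$.
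\end{proof}

\subsection{Above the threshold}
We start with part (4) of Theorem \ref{thm:max}.

\begin{prop}\label{prop:range}
If $\beta\ge1$, then $\lambda_k/\theta\to1$ and $R_k/\theta\to1/2$ in probability.
\end{prop}
\begin{proof}
The first claim follows from Lemma \ref{lem:lambda} and Proposition \ref{prop:below}, by comparison with the exponents $\alpha\theta$ as $\alpha\uparrow1$. By \eqref{eq:edge}, a path of length $\ell$ from $i$ to $j$ in $\G_{\tau\theta}$ gives $x_i-x_j\ge\ell(\tau\theta-\lambda_k)$. So parts (1) and (2) of Lemma \ref{lem:graph} yield, for each $\ell\ge2$,
\[
\sqrt{\ell(\ell+1)}-\ell-o_\P(1)\le R_k/\theta\le\ell-\sqrt{\ell(\ell-1)}+o_\P(1).
\]
Let $\ell\to\infty$.
\end{proof}

The next proposition says that above the threshold, the eigenvector is asymptotically independent of every convergent additive row statistic.

\begin{prop}\label{prop:above}
Let $\beta>1$. Let $\zeta_i=\sum_{j\ne i}\psi_n(\eps_{ij})$ with $\psi_n:\R\to\R^2$, and suppose that $\zeta_1$ converges in law to $\nu$. Then, with a suitable additive constant in $x$, the empirical distribution of $(\zeta_i,\theta x_i)$ converges in probability to the product of $\nu$ and the law of $L_\beta$.
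\end{prop}
\begin{proof}
Since $\nu$ is infinitely divisible, its characteristic function has no zeros. Consequently a sum of $o(n)$ independent copies of $\psi_n(\eps_{12})$ tends to zero in probability. As in Lemma \ref{lem:row}, the empirical distribution of the $\zeta_i$ converges to $\nu$.

Put $q=k/\theta$ and fix $1<q_0<\beta$. Put $y=\theta x$, with the additive constant chosen so that
\begin{equation}\label{eq:norm}
\sum_jQ(-y_j)=1.
\end{equation}
Equation \eqref{eq:eig} becomes
\begin{equation}\label{eq:y}
y_i+\Lambda=\smax_q(\xi_{ij}+y_j)_j,\qquad\Lambda=\theta(\lambda_k-b),
\end{equation}
and $\Lambda\to\infty$ in probability by Lemma \ref{lem:lambda}. By \eqref{eq:norm}, $\min_jy_j\le0$. By \eqref{eq:haz}, $Q(-u)\ge e^{u/3}/n$ for $0\le u\le0.6\theta^2$. So Proposition \ref{prop:range} and \eqref{eq:norm} give, w.h.p.,
\begin{equation}\label{eq:apriori}
\max_jy_j\le0.6\theta^2,\qquad\sum_jy_j^+\le3n.
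\end{equation}

\vskip4pt\noindent\emph{Step 1: for each fixed $K'$, most $y_i$ lie below $-K'$.}
By \eqref{eq:haz}, \eqref{eq:norm} and \eqref{eq:apriori}, the vector $(\lceil y_j^+\rceil)_j$ belongs to the set of integer vectors $\bar y$ satisfying
\[
0\le\bar y_j\le0.61\theta^2,\qquad\sum_j\bar y_j\le4n,\qquad\sum_jQ(-\bar y_j)\le4.
\]
This set has at most $\binom{5n}{n}\le32^n$ elements. For a fixed element $\bar y$ and a constant $K>0$, put
\[
\Psi=\sum_{i\ne j}\min\big(1,e^{q_0(\xi_{ij}+\bar y_j-K)}\big).
\]
By \eqref{eq:small} and \eqref{eq:haz}, $\E\Psi\le Cn\sum_jQ(K-\bar y_j)\le Cne^{-K/3}$, with $C$ independent of $K$. Grouping by pairs $\{i,j\}$ makes $\Psi$ a sum of independent variables in $[0,2]$. Given $\eta>0$, Chernoff's bound therefore gives
\[
\P(\Psi\ge\eta n)\le(Ce^{-K/3}/\eta)^{\eta n/2}\le64^{-n}
\]
once $K$ is large. So w.h.p.\ $\Psi<\eta n$ for every $\bar y$.

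Take $\bar y_j=\lceil y_j^+\rceil$. All but $\eta n$ rows contribute less than $1$ to $\Psi$, and in these rows no term is truncated. Also $\xi_{ii}+y_i<0$ by \eqref{eq:apriori}. Since $\smax_q\le\smax_{q_0}$, equation \eqref{eq:y} gives $y_i\le K+1-\Lambda$ for these rows. As $\Lambda\to\infty$, the claim follows.

\vskip4pt\noindent\emph{Step 2: for each fixed $\alpha_0>0$, the indices with $x_j\ge\alpha_0\theta$ contribute $o_\P(1)$ to \eqref{eq:norm}.}
Fix $\alpha\in[\alpha_0,0.6]$ and a small $\eta>0$. Put $H=\{j:x_j\ge\alpha\theta\}$ and $\tau=1-\alpha/2+\eta$. By \eqref{eq:edge} and $\lambda_k\sim\theta$, every vertex with a two-step walk into $H$ in $\G_{\tau\theta}$ has $x_i>0$. By Step 1 there are $o_\P(n)$ such vertices. Applying Lemma \ref{lem:graph}(3) twice gives
\[
|H|\le n^{1+o(1)}/d^2=n^{2\tau^2-1+o(1)}.
\]
So the indices with $\alpha\theta\le x_j\le(\alpha+\eta)\theta$ contribute at most
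\[
n^{2\tau^2-1-(1-\alpha-\eta)^2+o(1)}=n^{-\alpha^2/2+O(\eta)}.
\]
Finitely many such intervals cover $[\alpha_0,0.6]$.

\vskip4pt\noindent\emph{Step 3: a short list of candidates.}
By Steps 1 and 2 there are deterministic sequences $\eta\to0$ and $K\to\infty$, with $K\le\min(\theta,1/\eta)$, such that w.h.p.
\begin{equation}\label{eq:sparse}
S:=\{j:y_j>-K\}\text{ satisfies }|S|\le\eta n,\qquad\sum_{y_j>\eta\theta^2}Q(-y_j)\le\eta.
\end{equation}
For $j\in S$, round $y_j$ up to $\hat y_j\in-K+\eta\mathbb Z$. Call $(S,\hat y)$ \emph{admissible} if it arises in this way from some vector satisfying \eqref{eq:norm}, \eqref{eq:apriori} and \eqref{eq:sparse}. The positive integers $(\hat y_j+K)/\eta$ sum to at most $5n/\eta$. So the number of admissible pairs is at most
\[
(e/\eta)^{\eta n}(5e/\eta^2)^{\eta n}=e^{o(n)}.
\]

Fix a deterministic admissible pair. For $i\notin S$ put $Y_i=\smax_q(\xi_{ij}+\hat y_j)_{j\in S}$. The indices outside $S$ contribute at most $nQ(K)=o(1)$ to \eqref{eq:norm}. For fixed $u$ and $-K<y_j\le\eta\theta^2$, \eqref{eq:haz} gives
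\[
Q(u-\hat y_j)=(e^{-u}+o(1))Q(-y_j)\le n^{-1+o(1)}.
\]
The remaining terms $Q(u-\hat y_j)$ sum to $O(\eta)$. Hence the independent points $\xi_{ij}+\hat y_j$, $j\in S$, converge on each half-line $(u,\infty)$ to the Poisson process $\{-\log\Gamma_j\}$ of intensity $e^{-u}du$.

By \eqref{eq:small}, the expected sum of $e^{q_0(\xi_{ij}+\hat y_j)}$ over the points below $-w$ is at most $Ce^{-cw}$. These points are therefore negligible for $\smax_q$ as $w\to\infty$. So $Y_i$ converges in law to $L_\beta$. All these estimates are uniform over admissible pairs.

\vskip4pt\noindent\emph{Step 4: union bound.}
Keep the pair fixed, and condition on the entries of $\eps$ with both indices outside $S$. The blocks $(\eps_{ij})_{j\in S}$, $i\notin S$, are independent of each other and of the conditioning. The part of $\zeta_i$ coming from such a block tends to zero in probability, since $|S|=o(n)$.

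Let $f$ be bounded and Lipschitz, and put $\bar f(\zeta)=\E f(\zeta,L_\beta)$. The variables $f(\zeta_i,Y_i)-\bar f(\zeta_i)$, $i\notin S$, are conditionally independent and bounded, with conditional means uniformly $o(1)$. By Hoeffding's inequality, their average exceeds any fixed positive number in absolute value with probability at most $e^{-cn}$. Thus w.h.p.\ the average is small for all admissible pairs at once, including the one obtained from $y$. For that pair, the empirical distribution of $(\zeta_i,Y_i)$ has the required limit.

It remains to restore the indices outside $S$ in \eqref{eq:y}. We have
\[
\smax_q(\xi_{ij}+y_j)_{j\notin S}\le\smax_{q_0}(\xi_{ij})_{j\in[n]}-K.
\]
The first term on the right is bounded above in probability, by \eqref{eq:small} and $nQ(u)\to e^{-u}$, and its law does not depend on $i$. So the left side is below $-K/2$ for most $i$. The empirical distribution of the $Y_i$ is tight, so $y_i+\Lambda=Y_i+o(1)$ for most $i$.
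\end{proof}

\section{Proof of the theorems}\label{sec:proof}
\subsection{Proof of Theorem \ref{thm:bulk}}
Suppose $\beta<1$. By passing to subsequences, we may assume that $k$ converges in $[0,\infty]$ and is always zero or always positive. The case $k=0$ is the statement about $h$ in Lemma \ref{lem:row}. For $k>0$, Proposition \ref{prop:below} lets us take
\begin{equation}\label{eq:log}
kx_i=\log(1+c_2r_i+e_i).
\end{equation}
The empirical distribution of $r_i/\delta$ is tight, $\delta\to0$, and $e_i=o(\delta)$ for most $i$. Hence $x_i/\sigma_k=r_i/\delta+o(1)$ for most $i$, and Lemma \ref{lem:row} gives (1) for $\beta<1$. Proposition \ref{prop:above} gives (1) for $\beta>1$. Applied to the exponent $k'$ with $\zeta_i=(\sqrt n\,h_i,r_i/\delta)$, it also gives (2). \qed

\subsection{Proof of Theorem \ref{thm:rank}}
The triples of errors are exchangeable over items. So Theorem \ref{thm:bulk}(2), with $k'=\infty$, shows that the rescaled triples of any $m$ items are asymptotically independent samples from the limit law. That law has continuous marginals. All three scales are at least $(1-o(1))n^{-1/2}$, so w.h.p.\ adding $s$ does not change the three rankings of these items. This proves the statements about $m$ items.

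The fraction of discordant pairs is the integral, against the square of the empirical distribution, of a bounded function that is almost everywhere continuous for the limit. It therefore converges to the probability that two centered jointly Gaussian variables of correlation $c=k_0/(e^{k_0^2}-1)^{1/2}$ have opposite signs. This probability is $\pi^{-1}\arccos c$. \qed

\subsection{Proof of Theorem \ref{thm:max}}
Part (4) is Proposition \ref{prop:range}. For the other parts, put
\[
g_\ell=2\beta\sqrt{\ell(\ell+1)}-\ell(1+\beta^2).
\]

\vskip4pt\noindent\textbf{For $\beta<\beta_0$.}
Suppose first that $k>0$. Here $p_*=2$, $\kappa\sim\delta$, $g_1<0$, and $\omega+\kappa^3=O(\delta/\sqrt n)$. We begin by bounding the remainder in \eqref{eq:log}. By Lemmas \ref{lem:paths} and \ref{lem:minor},
\[
\Big\|E_i(z)-z^2M_{n-3}(z)\sum_\gamma W(\gamma)\Big\|_2=O(\delta/\sqrt n)\qquad(|z|\le3),
\]
where the sum is over paths of length $2$ from $i$. By \eqref{eq:cauchy}, the maximum of this difference over $i$ and $|z|\le2$ is $O_\P(\delta)$. Apply Lemma \ref{lem:paths} to the sum itself, with $p=4$ and $f_U=1$. Its maximum over $i$ is $O_\P(n^{1/4}\kappa_4^2)$, and
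\[
n^{1/4}\kappa_4^2\le\bar k\,n^{o(1)}\big(n^{2\beta^2-3/4}+n^{6\beta^2-5/4}\big).
\]
The first term is $o(\delta)$. The second is $o(\delta)$ if $\beta\le\beta_*$, and at most $n^{g_1-c}$ if $\beta_*<\beta<\beta_0$. Also $g_1-(\beta^2-\frac12)$ has the sign of $\beta-\beta_*$. Therefore
\begin{equation}\label{eq:emax}
\max_i|e_i|=O_\P(\delta)\ \ \text{if }\beta\le\beta_*,\qquad\max_i|e_i|\le n^{g_1-c}\ \text{w.h.p.\ if }\beta_*<\beta<\beta_0.
\end{equation}

We turn to the $r_i$. W.h.p.\ all $|\eps_{ij}|\le\sqrt2\theta$. Replacing $W_{ij}$ by zero where this fails leaves summands bounded by $\bar k\,n^{g_1+o(1)}$. By Cauchy--Schwarz, it changes the mean of $r_i$ by $o(\delta)$ and its variance by $o(\delta^2)$.

For lower bounds, let $I$ consist of the first $\lfloor n/\log n\rfloor$ items, and put $r_i^\circ=\sum_{j\notin I}W_{ij}$ for $i\in I$. These sums are independent. The index that maximizes or minimizes $r_i^\circ$ is independent of the entries inside $I$. So $r_i=r_i^\circ+o_\P(\delta)$ at that index.

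If $\beta<\beta_*$, the truncated summands are at most $\delta n^{-c}$. For fixed $\alpha>0$, Kolmogorov's bounds show that each of the truncated sums $\pm r_i$, $\pm r_i^\circ$ exceeds $\alpha\theta\delta$ with probability $n^{-\alpha^2+o(1)}$. A union bound for $\alpha>1$ and independence for $\alpha<1$ give $\max r_i\sim\theta\delta$ and $\min r_i\sim-\theta\delta$. Now \eqref{eq:log} and \eqref{eq:emax} prove (1). For $k=0$, the same argument applies directly to $h_i$, with summands $\eps_{ij}/n$.

If $\beta_*\le\beta<\beta_0$, Bernstein's inequality gives $\max|r_i|\le n^{g_1+o(1)}$, so $R_k\le n^{g_1+o(1)}$. At $\beta=\beta_*$ the matching lower bound follows from Theorem \ref{thm:bulk}. For $\beta>\beta_*$, take $t=n^{g_1-\eta}$ with $\eta>0$ small, so that $\delta$ and $\max|e_i|$ are $o(t)$. Consider the event that exactly one summand of $r_i^\circ$ exceeds $2t$ and the others sum to at least $-t$. By Chebyshev's inequality, its probability is
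\[
(1-o(1))\,n\,\P(W_{12}>2t)\ge n^{-1+c}.
\]
So w.h.p.\ some $r_i$ exceeds $t/2$, while most are $o(t)$. By \eqref{eq:log}, $kR_k\ge ct$. This proves (2).

\vskip4pt\noindent\textbf{For $\beta_0\le\beta<1$.}
A direct computation gives
\[
\sqrt{(\ell+1)(\ell+2)}-\sqrt{\ell(\ell+1)}=\tfrac12(\beta_\ell+\beta_\ell^{-1}).
\]
So $g_{\ell+1}\ge g_\ell$ exactly when $\beta\ge\beta_\ell$. Hence $g:=\max_{\ell\ge0}g_\ell$ equals $g_\ell$ on $[\beta_{\ell-1},\beta_\ell]$, and we must show that $R_k/\theta\to g/(2\beta)$.

The lower bound follows from \eqref{eq:edge}, Lemma \ref{lem:graph}(1) and the value of $\lambda_k$ in Proposition \ref{prop:below}. For the upper bound, note that $kR_k=\log(\max v/\min v)$. It suffices to prove that w.h.p.
\begin{equation}\label{eq:twosided}
\max_iv_i\le n^{g+o(1)},\qquad\min_iv_i\ge n^{-o(1)}.
\end{equation}

By \eqref{eq:adj}, the first bound reduces to the same bound for $\max_i\sup_{|z|\le2}|G_i(z)|$. Choose a constant $N$ with $n\kappa^N\le n^{-1}$. By Lemma \ref{lem:paths} with $p=p_*$, the terms with $\ell>N$ contribute $o_\P(1)$, uniformly in $i$ and $z$.

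For $\ell\le N$, replace $F_U$ in $T_{i,\ell}$ by
\[
f_U=F_U\,\one\Big\{\sup_{|z|\le3}|F_U(z)|\le\log n\Big\}.
\]
By Lemma \ref{lem:minor}(2), w.h.p.\ this changes nothing. Lemma \ref{lem:paths} now applies with any fixed $p>1$, and \eqref{eq:cauchy} gives w.h.p.
\[
\max_i\sup_{|z|\le2}|T_{i,\ell}(z)|\le n^{1/p+o(1)}\kappa_p^\ell.
\]
For $\ell=0$ we have the bound $\log n$ directly. For $\ell\ge1$, put $p_\ell=\beta^{-1}\sqrt{1+1/\ell}$, so that $1/p_\ell+\ell a(p_\ell)=g_\ell$. Since
\[
a(p)-a(2)=(p-2)\Big(\beta^2-\frac1{2p}\Big),
\]
we have $\kappa_p\le n^{a(p)+o(1)}$ whenever $p\le2$ or $2p\beta^2\ge1$. If $\beta\ge1/2$, this holds for all $p$, and $p=p_\ell$ gives the exponent $g_\ell$. If $\beta_0\le\beta<1/2$, use $p=p_1$ for every $\ell$. Then $2p_1\beta^2>1$ and $a(p_1)<0$, so the exponent is at most $g_1$. This proves the first bound in \eqref{eq:twosided}.

For the second, use the graph $\G_k$, for which $d=n^{1-\beta^2+o(1)}$. On its edges $P_{ij}\ge\mu/n$, and $d\mu/n\ge c/\theta$. Let $H(t)=\{j:v_j<t\}$. If $i$ has fewer than $d/3$ edges into $H(t)$, then it has at least $d/2$ other edges, and $\rho v=Pv$ gives $v_i\ge ct/\theta$. So Lemma \ref{lem:graph}(3) shows that
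\[
|H(ct/\theta)|\le25|H(t)|(\log^2n)/d\qquad\text{whenever }|H(t)|\le n/10.
\]
By Proposition \ref{prop:below}, $|H(1/2)|=o_\P(n)$. After boundedly many iterations the set is empty, so $\min v\ge\theta^{-C}$. This proves (3). \qed

\section{Discussions and Open Problems}\label{sec:discuss}
Theorem \ref{thm:bulk} identifies the signal strength that each method needs.

\begin{ex}
Let $s_i=i\Delta/n$ with $\Delta>0$, and let $\beta\ne1$. If $\Delta/\sigma_k\to\infty$, the fraction of pairs misordered by $V_k$ tends to $0$, because $(x_1-x_2)/\sigma_k$ is tight. If $\Delta/\sigma_k\to0$, the ranking agrees with that of $x$ on most pairs, and by exchangeability the fraction tends to $1/2$. So throughout the range
\[
n^{-1/2}\ll\Delta\ll(\log n)^{-1/2},
\]
HodgeRank orders almost every pair correctly, while Tropical Eigenvector does no better than tossing a coin.
\end{ex}

\begin{ex}
For fixed $k$, Proposition \ref{prop:below} shows that Saaty's consistency index $(e^{k\lambda_k}-n)/(n-1)$ converges to $e^{k^2/2}-1$. Under a weak signal, the index therefore determines the rate of disagreement in Theorem \ref{thm:rank}. When the index is $0.1$, HodgeRank and Principal Eigenvector disagree on about $9.8\%$ of all pairs. When $k=1$, they disagree on about $22\%$.
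\end{ex}

Our results leave the following questions open.

\vskip8pt\noindent
\textbf{Problem 1:} \emph{What is the law of a typical error at $\beta=1$?}
\vskip4pt
Theorem \ref{thm:max} covers this value, but Theorem \ref{thm:bulk} does not. Neither the bound $\kappa\le n^{-c}$ nor a choice of $1<q_0<\beta$ is available there.

\vskip8pt\noindent
\textbf{Problem 2:} \emph{What is the joint law of two methods which both have $\beta>1$?}
\vskip4pt
Each method is governed by a sparse set of items, and the answer depends on how the two sets and their weights overlap.

\vskip8pt\noindent
\textbf{Problem 3:} \emph{How does the phase diagram depend on the noise distribution?}
\vskip4pt
The constants above come from the Gaussian tail. For noise with a hard upper endpoint, the tropical eigenvalue is related to the random minimum mean cycle problem \cite{mw}, and we expect a different picture.

\section{Summary}
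We studied the Perron family of ranking methods on many items under Gaussian noise. We found the limit law of a typical error for every $\beta\ne1$, and the largest error for every $\beta$. Under a weak signal, the ranking of Tropical Eigenvector is asymptotically independent of those of HodgeRank and of Principal Eigenvector with $\beta<1$. The latter two also become independent when $k\to\infty$. The arbitrary disagreement found in \cite{tran} is thus the typical outcome in this regime.

\begin{thebibliography}{99}
\bibitem{akian} M.~Akian, R.~Bapat, S.~Gaubert, Asymptotics of the Perron eigenvalue and eigenvector using max-algebra, C. R. Acad. Sci. Paris S\'er. I 327 (1998) 927--932.
\bibitem{bbm} G.~Ben Arous, L.~Bogachev, S.~Molchanov, Limit theorems for sums of random exponentials, Probab. Theory Related Fields 132 (2005) 579--612.
\bibitem{bcg} C.~Bordenave, D.~Chafa\"\i, D.~Garc\'\i a-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, Probab. Theory Related Fields 182 (2022) 1163--1181.
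\bibitem{bkl} A.~Bovier, I.~Kurkova, M.~L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, Ann. Probab. 30 (2002) 605--651.
\bibitem{bozoki} S.~Boz\'oki, L.~Csat\'o, Theoretical properties of the eigenvector method, arXiv:2603.24274 (2026).
\bibitem{bd} \'E.~Brunet, B.~Derrida, Exactly soluble noisy traveling-wave equation appearing in the problem of directed polymers in a random medium, Phys. Rev. E 70 (2004) 016106.
\bibitem{cmr} F.~Comets, G.~Moreno, A.~F.~Ram\'\i rez, Random polymers on the complete graph, arXiv:1707.01588 (2017).
\bibitem{cqr} F.~Comets, J.~Quastel, A.~F.~Ram\'\i rez, Last passage percolation and traveling fronts, J. Stat. Phys. 152 (2013) 419--451.
\bibitem{crawford} G.~Crawford, C.~Williams, A note on the analysis of subjective judgment matrices, J. Math. Psych. 29 (1985) 387--405.
\bibitem{csato} L.~Csat\'o, Right-left asymmetry of the eigenvector method: a simulation study, arXiv:2211.09523 (2022).
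\bibitem{derrida} B.~Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613--2626.
\bibitem{elsner} L.~Elsner, P.~van den Driessche, Max-algebra and pairwise comparison matrices, Linear Algebra Appl. 385 (2004) 47--62.
\bibitem{furtado} S.~Furtado, C.~Johnson, Existence of reciprocal matrices with specified orders for the right and inverse left Perron eigenvectors, arXiv:2605.16267 (2026).
\bibitem{genest} C.~Genest, L.-P.~Rivest, A statistical look at Saaty's method of estimating pairwise preferences expressed on a ratio scale, J. Math. Psych. 38 (1994) 477--496.
\bibitem{jiang} X.~Jiang, L.-H.~Lim, Y.~Yao, Y.~Ye, Statistical ranking and combinatorial Hodge theory, Math. Program. 127 (2011) 203--244.
\bibitem{mw} C.~Mathieu, D.~B.~Wilson, The min mean-weight cycle in a random network, Combin. Probab. Comput. 22 (2013).
\bibitem{petrov} V.~V.~Petrov, Limit Theorems of Probability Theory, Oxford University Press, 1995.
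\bibitem{saaty} T.~L.~Saaty, The Analytic Hierarchy Process, McGraw-Hill, New York, 1980.
\bibitem{tran} N.~M.~Tran, Pairwise ranking: choice of method can produce arbitrarily different rank order, arXiv:1103.1110 (2011).
\bibitem{tran2} N.~M.~Tran, HodgeRank is the limit of Perron Rank, arXiv:1201.4632 (2012).
\bibitem{tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.
\end{thebibliography}
\end{document}
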